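# Concentrated real-pole approximation of the matrix exponential on spectra of Weyl type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the approximation of $\exp(-tA)\boldsymbol b$ with one concentrated real pole gains from a discrete spectrum. We consider positive definite $A$ whose eigenvalues grow like $j/\kappa$, such as the Dirichlet Laplacian on a bounded planar domain. For a nonpositive pole $-qn+o(n)$, we prove that the shift-and-invert Arnoldi method converges geometrically in the number of steps $n$, uniformly for all $t\ge t_{\min}>0$, with an explicit bound on the rate. The bound is exact, also for best approximation with the same pole, if the eigenvalues are polynomially separated and obey Weyl's law with a power-saving remainder. At a single time, the optimal rate is smaller than Andersson's constant $\sqrt2-1$. The optimal $q$ vanishes precisely when $t_{\min}\ge\kappa\operatorname{arcosh}(\pi/2)$. Up to this threshold, the optimal bound holds uniformly over all conforming discretizations.

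## 1 Introduction

Let $A$ be a symmetric positive definite matrix, or a positive self-adjoint operator with compact inverse, and let $\boldsymbol b$ be a unit vector. Parabolic problems call for $\exp(-tA)\boldsymbol b$ at all times in an interval $T=[t_{\min},t_{\max}]$. Approximants from
$$\mathcal R_n(\sigma)=\{p(z)/(z-\sigma)^{n-1}:\deg p\le n-1\},\qquad \sigma\le0,$$
are attractive because one Cholesky factorization of $A-\sigma I$ serves all solves and all times. The shift-and-invert Arnoldi method [9, 14] selects such an approximant automatically. It computes
$$(A-\sigma I)^{-1}V_n=V_nJ_n+h\,\boldsymbol v_{n+1}\boldsymbol e_n^T,\qquad V_n\boldsymbol e_1=\boldsymbol b, \tag{1}$$
with orthonormal columns $[V_n,\boldsymbol v_{n+1}]$ and symmetric tridiagonal $J_n$. It returns $\boldsymbol f_{t,n}=V_n\exp(-tA_n)\boldsymbol e_1$, where $A_n=J_n^{-1}+\sigma I$. We assume exact arithmetic, so that the result is exact if the process terminates early.

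The classical theory replaces the spectrum by $[0,\infty)$. Saff, Schönhage and Varga [16] proved geometric convergence. Andersson [1] found the rate $\tilde H(qt)$ for the pole $-nq$, with minimum $\sqrt2-1$, and Borwein [7] showed that distinct real poles do no better at a single time. Güttel and Shao [10] optimized $q$ over a time interval, and later treated time weights and distinct poles [11]. The rate in [10] tends to $1$ as $t_{\max}/t_{\min}\to\infty$. Xue and Zhang [19] determined the order of the prefactor. They also showed that a pole independent of $n$ gives only decay of the type $\exp(-cn^{2/3})$.

In an experiment with a two-dimensional Laplacian, Güttel and Shao [10, Section 4.2] find the Arnoldi error to be far below the half-line bound. They attribute this to spectral adaptivity, and expect the effect to weaken on finer meshes and for rougher vectors. We ask how much of it survives on arbitrarily fine meshes and for the worst vector, and where the pole should then be placed.

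Two dimensions are special for this question. An approximant has $n$ coefficients and must resolve a spectral window of length comparable to $n$. In dimension $d$, Weyl's law puts about $n^{d/2}$ eigenvalues in that window, so the two counts compete when $d=2$.

Spectral adaptivity has been analyzed through Rakhmanov's constrained equilibrium problem [15], by Kuijlaars [12] and Beckermann and Kuijlaars [5] for polynomial methods, and in [2, 3] for rational ones. The closest work is that of Beckermann and Güttel [2]. It gives upper bounds for functions with finite singularities, in a regime where $n$ is comparable to the matrix dimension. We use the same type of equilibrium problem, but here $A$ may be one unbounded operator, and we obtain explicit rates, matching lower bounds and the optimal pole.

Let $\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues of $A$. We study the time-uniform errors
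$$W_n=\sup_{t\in T}\sup_{\|\boldsymbol b\|=1}\|\exp(-tA)\boldsymbol b-\boldsymbol f_{t,n}\|,\qquad E_n=\sup_{t\in T}\inf_{r\in\mathcal R_n(\sigma)}\sup_j|e^{-t\lambda_j}-r(\lambda_j)|.$$
We allow $t_{\max}=t_{\min}$ and $t_{\max}=\infty$. Upper bounds will use the first of the following assumptions, and lower bounds the stronger second one.

**(A1)** The eigenvalues of $A$ belong to a sequence $0<\mu_1\le\mu_2\le\cdots$ with $\mu_j\sim j/\kappa$.

**(A2)** For some $\delta\in(0,1]$ and $c,p>0$, we have $\lambda_j=j/\kappa+O(j^{1-\delta})$ and $\lambda_{j+1}-\lambda_j\ge cj^{-p}$.

Replacing $(A,t,\sigma)$ by $(\kappa A,t/\kappa,\kappa\sigma)$ leaves both errors unchanged. **We therefore take $\kappa=1$ until Section 4.2.**

Section 2 states the rate and optimizes the pole. Section 3 proves the upper bounds, including mesh independence. Section 4 proves sharpness and treats the heat equation, and Section 5 concludes.

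## 2 Optimal concentrated real poles for a discrete spectrum

For $q\ge0$ let $k=\sqrt{1+q^2}-q\in(0,1]$, so that $q=(1-k^2)/(2k)$. For $t>0$ consider the equation
$$\frac{2ku}{1-u^2}+\log\frac{u+k}{u-k}=t. \tag{2}$$
By Lemma 2.3 below, it has either exactly one root in the open first quadrant, or a root in $(k,1)$. Let $u$ be the former, or else the smallest root in $(k,1)$, and define
$$H(q,t)=\Big|\frac{u-1}{u+1}\Big|\exp\Big((1-k^2)\,\Re\frac{u}{1-u^2}\Big),\qquad H(q,\infty)=e^k\,\frac{1-k}{1+k}. \tag{3}$$
As $q\to\infty$ with $qt$ fixed, (2) turns into Andersson's cubic $qt(u^3-u)+1=0$, and (3) into his formula for $\tilde H(qt)$.

**Theorem 2.1.** *Let the poles $\sigma=\sigma_n\le0$ satisfy $\sigma_n/n\to-q$ with $0\le q<\infty$. Put*
$$G(q)=\max\{H(q,t_{\min}),H(q,t_{\max})\}.$$
*Then $G(q)<1$, and the following hold.*

*(a) Under (A1), $E_n\le W_n$ and $\limsup_{n\to\infty}W_n^{1/n}\le G(q)$.*

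*(b) Under (A2), $\lim E_n^{1/n}=\lim W_n^{1/n}=G(q)$. The time-uniform Arnoldi error has the same rate for every fixed $\boldsymbol b$ whose component in the $j$-th eigenspace has norm at least $c'j^{-p'}$ for all $j$ and some $c',p'>0$.*

Parts (a) and (b) are proved in Sections 3 and 4.1. We first study the function $H$.

For $\beta>0$, the Green function of $\mathbb C\setminus[\beta,\infty)$ with real pole $y<\beta$ is
$$g_\beta(z,y)=\log\left|\frac{\sqrt{\beta-y}+\sqrt{\beta-z}}{\sqrt{\beta-y}-\sqrt{\beta-z}}\right|.$$
We set $g_\beta(z,y)=0$ for $y\ge\beta$. Let $\alpha=k/2$ and $u=u(z)=\sqrt{k^2-2kz}$ with $\Re u\ge0$. Write $\Psi(z)$ for the left-hand side of (2), and put
$$U(z)=g_\alpha(z,-q)-\int_0^\alpha g_\alpha(z,y)\,dy,\qquad F_t(z)=-t\,\Re z-U(z).$$
The integral is the price of treating all eigenvalues below $n\alpha$ individually. In return, the continuous part of the problem begins at $n\alpha$ instead of $0$.

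**Lemma 2.2.** *We have*
$$U(z)=\log\Big|\frac{1+u}{1-u}\Big|-\Re\Big(u+z\log\frac{u+k}{u-k}\Big), \tag{4}$$
*and off $[0,\infty)\cup\{-q\}$ the function $F_t$ is locally the real part of a primitive of $\Psi-t$. Let $\nu$ have density $1$ on $[0,\alpha]$ and density*
$$\nu'(x)=\frac2\pi\Big(\arctan\frac kv-\frac{kv}{1+v^2}\Big),\qquad v=\sqrt{2kx-k^2},$$
*for $x>\alpha$. Then $\nu$ is a probability measure with $0<\nu'\le1$ and $\nu'(x)\asymp x^{-3/2}$ at infinity, and*
$$\Psi(z)=\frac1{z+q}-\int\frac{d\nu(x)}{z-x},\qquad U(z)=\int\log|z-x|\,d\nu(x)-\log|z+q|. \tag{5}$$
*Moreover, $U\ge0$ on $[0,\infty)$ and $U>0$ elsewhere.*

*Proof.* The substitution $y=(k^2-w^2)/(2k)$ gives $g_\alpha(z,y)=\log|(u+w)/(u-w)|$, and integration by parts gives (4). Differentiating (4) with $dz/du=-u/k$ yields the assertion on $F_t$. The bounds on $\nu'$ follow from $\arctan w>w/(1+w^2)$ and from expansion at infinity.

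The function
$$\Psi(z)-\frac1{z+q}=-\frac{2k}{1+u}+\log\frac{u+k}{u-k}$$
is analytic off $[0,\infty)$ and has a logarithmic singularity at $0$. It equals $-1/z+O(|z|^{-3/2})$ at infinity, and its imaginary part on the upper side of the cut is $\pi\nu'$. Cauchy's formula gives the first identity in (5) and shows that $\nu$ has mass one. The two sides of the second identity have the same gradient and vanish as $z\to-\infty$.

Finally, $U=0$ on $[\alpha,\infty)$, and $U'=-\Re\Psi<0$ on $(0,\alpha)$. Thus $U\ge0$ on the cut. Off the cut $U$ is superharmonic and tends to $0$ at infinity, so the minimum principle applies. ∎

The next lemma locates the saddle points of $F_t$. Its monotonicity argument is similar to one used by Biane [6] for free convolutions.

**Lemma 2.3.** *There are a number $x_c$ and a smooth function $Y>0$ on $(x_c,\infty)$, with $Y(x_c+)=0$, such that the following hold.*

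*(a) In the upper half-plane, $\Im\Psi$ vanishes on the graph $\Gamma$ of $Y$, is positive below $\Gamma$, and is negative elsewhere.*

*(b) Along $\Gamma$, $\Psi$ decreases from a value $t_c$ to $0$, with nonzero derivative.*

*(c) If $q=0$, then $x_c=0$ and $t_c=\infty$. If $q>0$, then $-q<x_c<0$, $t_c=\Psi(x_c)$ and $\Psi''(x_c)>0$. In that case $\Psi'<0$ on $(-q,x_c)$, $\Psi'>0$ on $(x_c,0)$, and $\Psi(0-)=\infty$.*

*Proof.* Let $z=x+iy$ with $y>0$, and write $P=(x+q)^2$ and $Q=(x-v)^2$. By (5),
$$S(x,y):=\frac{|z+q|^4}{y}\,\Im\Psi(z)=\int(P-Q)\,\frac{P+y^2}{Q+y^2}\,d\nu(v).$$
The derivative of the integrand with respect to $y^2$ is $-(P-Q)^2/(Q+y^2)^2$. Hence $\partial_yS<0$. Also $S\to-\infty$ as $y\to\infty$, because $\nu$ has infinite second moment.

For $x\le-q$ the integrand is negative. For $x\ge0$ with $x+q>0$ we have $S(x,0+)=+\infty$, because $\Im\Psi$ has a positive boundary value there. For $-q<x<0$, the limit $S(x,0+)$ has the sign of
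$$(x+q)^2\Psi'(x)=\int\Big(\frac{x+q}{v-x}\Big)^2d\nu(v)-1,$$
which increases from $-1$ to $\infty$ with positive derivative. Let $x_c$ be its zero, or $x_c=0$ if $q=0$. Then $S(x,\cdot)$ has one simple zero $Y(x)$ for $x>x_c$ and none otherwise. This proves (a) and the assertions on $\Psi'$ and $\Psi''$.

On $\Gamma$ we have $\Re\Psi'=\partial_y\Im\Psi<0$. The real function $\tau(x)=\Psi(x+iY(x))$ satisfies $\tau'\,\Re(1/\Psi')=1$, so $\tau'<0$. The limiting values follow from the formula for $\Psi$. ∎

Let $z_t$ be the solution of $\Psi(z)=t$ on $\Gamma$ if $t<t_c$, and in $[x_c,0)$ otherwise. Up to conjugation, $u(z_t)$ is the root used in (3). Substituting (2) into (4) gives
$$F_t(z_t)=\log H(q,t).$$
By Hurwitz's theorem, $z_t$ is continuous in $(q,t)$, and it is smooth where $t\ne t_c$. The value $t_c$ is strictly decreasing in $q$, because it is the minimum over $u\in(k,1)$ of the left-hand side of (2), which increases with $k$.

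For $t\le t_c$, define the path $C_t=\Gamma$. For $t>t_c$, let $C_t$ rise vertically from $z_t$ to $\Gamma$ and then follow $\Gamma$ to the right. This includes $t=\infty$, with $z_\infty=0$. We have $\partial_yF_t=-\Im\Psi$, and the derivative of $F_t$ along $\Gamma$ is $\tau(x)-t$. Therefore
$$F_t\ \text{attains its maximum on }C_t\text{ only at }z_t. \tag{6}$$
For $t=\infty$ and $q>0$ we will use instead that $-U\le-U(0)=\log H(q,\infty)$ on the vertical part.

Since $z_t$ is a critical point, $\partial_t\log H=-\Re z_t$. For $q>0$, the function $H(q,\cdot)$ thus first decreases and then increases to $H(q,\infty)<1$. For $q=0$ it decreases to $0$. If $\Re z_t\ge0$, then $\log H\le-U(z_t)<0$. Hence $G(q)=\sup_{t\in T}H(q,t)<1$.

We can now find the best pole. Let $t^*=\operatorname{arcosh}(\pi/2)\approx1.023$. For $0<t\le t^*$, define $\psi\in(0,\pi/2]$, $M$ and $q^*(t)$ by
$$\cos\psi+\psi\sin\psi=\cosh t,\qquad M=\sqrt{\psi^2+2\psi\cot\psi},\qquad q^*(t)=\frac{\cot\psi}{M}. \tag{7}$$
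Set $q^*(t)=0$ for $t^*\le t\le\infty$.

**Theorem 2.4.** *(a) The function $H(\cdot,t)$ is strictly decreasing on $[0,q^*(t)]$ and strictly increasing on $[q^*(t),\infty)$. For $t\le t^*$ its minimum is*
$$M-\sqrt{M^2-1}<\sqrt2-1.$$

*(b) We have $H(0,t)=e^{-\Re\xi}$, where $\xi$ is the root of $\xi-\sinh\xi=t$ with $\Re\xi>0$ and $0<\Im\xi<\pi$. In particular, $H(0,t)\sim1/(2t)$ as $t\to\infty$.*

*(c) The function $G$ has a unique minimizer $\widehat q$. It equals $q^*(t_{\min})$ if $H(q,t_{\max})\le H(q,t_{\min})$ at that value of $q$. Otherwise it is the unique point of $(q^*(t_{\max}),q^*(t_{\min}))$ at which these two quantities agree. Moreover, $\widehat q=0$ if and only if $t_{\min}\ge t^*$.*

*Proof.* (a) The case $t=\infty$ is clear from (3), so let $t$ be finite. Differentiating (4) at fixed $z$ gives $\partial_kU=(k+1/k)\,\Re\frac{u}{1-u^2}$. Hence, except for at most one value of $q$,
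$$\partial_q\log H=2k\,\Re\frac{u}{1-u^2}=\frac{2k\,(1-|u|^2)\,\Re u}{|1-u^2|^2},\qquad u=u(z_t).$$
We must therefore locate $z_t$ relative to the semicircle $K$ given by $u=e^{-i\theta}$, that is,
$$z=\frac{k^2-e^{-2i\theta}}{2k},\qquad 0<\theta<\pi/2.$$
On $K$ we have
$$\Psi=\ell+i\Big(\psi-\frac k{\sin\theta}\Big),\qquad \tanh\ell=\frac{2k\cos\theta}{1+k^2},\qquad \psi=\arg(1-k^2+2ik\sin\theta). \tag{8}$$
The imaginary part increases strictly from $-\infty$ to $2\arctan k-k>0$. So $K$ meets $\Gamma$ at a single point $z_K$, with angle $\theta_K$. By Lemma 2.3(a), $\Gamma$ is inside $K$ to the left of $z_K$ and outside $K$ to the right. Real saddle points are inside.

At $z_K$ we have $\sin\theta_K=k/\psi$ and $\cot\psi=\psi(1-k^2)/(2k^2)$. Solving these relations gives
$$k^{-2}=1+\frac{2\cot\psi}{\psi},\qquad \frac1{\sin\theta_K}=\frac\psi k=M,\qquad q=\frac{\cot\psi}{M}.$$
From $\tanh((\ell+i\psi)/2)=ke^{i\theta_K}$ we get $\sinh\ell=\sin\psi\cot\theta_K$, and so $\cosh\ell=\cos\psi+\psi\sin\psi$.

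As $\psi$ increases over $(0,\pi/2]$, $k$ increases over $(0,1]$ and $\ell$ increases over $(0,t^*]$. Thus $z_t$ is outside $K$ for $q<q^*(t)$ and inside for $q>q^*(t)$, which proves the monotonicity. At $z_K$, formula (3) gives $H=\tan(\theta_K/2)=M-\sqrt{M^2-1}$.

Finally, $M^2$ tends to $2$ as $\psi\to0$, and its derivative $2\cot\psi\,(1-\psi\cot\psi)$ is positive on $(0,\pi/2)$. So $M>\sqrt2$. We record two consequences of these formulas:
$$\theta_K<\frac\pi4,\qquad \Re z_K=\frac{1-\psi\cot\psi}{M\psi}>0. \tag{9}$$

(b) For $k=1$, the substitution $e^\xi=(u+1)/(u-1)$ turns (2) into $\xi-\sinh\xi=t$. Its imaginary part reads $\cosh\Re\xi=\Im\xi/\sin\Im\xi$. Hence $\Im\xi\to\pi$ and $t\sim\sinh\Re\xi$ as $t\to\infty$.

(c) By (a), every minimizer lies in $[q^*(t_{\max}),q^*(t_{\min})]$. On this interval $H(\cdot,t_{\min})$ decreases and $H(\cdot,t_{\max})$ increases. At the left endpoint we have $\Re z_t>0$ for all $t\in T$, by (9) or because $q=0$. There $H(q,t_{\max})<H(q,t_{\min})$ unless $T$ is a single point. All assertions follow. ∎

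Table 1 lists some values of these formulas. From the fourth row on, the pole that is best for the single time $t$ achieves the same rate on all of $[t,\infty)$.

**Table 1.** Optimal single-time parameters for $\kappa=1$.

| $t$ | $q^*(t)$ | $H(q^*,t)$ | $H(q^*,\infty)$ |
|---|---|---|---|
| $\to0$ | $\sim1/(\sqrt2\,t)$ | $0.414$ | $1$ |
| $0.500$ | $1.199$ | $0.402$ | $0.672$ |
| $0.710$ | $0.676$ | $0.389$ | $0.521$ |
| $0.874$ | $0.380$ | $0.376$ | $0.366$ |
| $1.023$ | $0$ | $0.359$ | $0$ |
| $2.631$ | $0$ | $0.216$ | $0$ |
| $6.790$ | $0$ | $0.096$ | $0$ |

For early starting times there is a simple rule.

**Corollary 2.5.** *Let $T=[t,\infty)$ and $t\to0$. Then*
$$-\log G(\widehat q)\sim\frac1{2\widehat q}\sim\Big(\frac{27\,t}{16}\Big)^{1/4}.$$

*Proof.* Take $k=\gamma t^{1/4}$ with $\gamma$ in a compact subset of $(0,\infty)$. For large $u$, the left-hand side of (2) is $-2ku^{-3}(1+O(k^2+|u|^{-2}))$. By Rouché's theorem, $u\sim(2k/t)^{1/3}e^{i\pi/3}$. In particular $|u|>1$, so $q<q^*(t)$. Now (3) gives
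$$\log H(q,t)\sim-\tfrac32(2\gamma)^{-1/3}t^{1/4},\qquad \log H(q,\infty)\sim-\gamma t^{1/4}.$$
These cross at $\gamma^4=27/16+o(1)$, and the crossing is the minimizer by Theorem 2.4(c). ∎

## 3 Convergence of the shift-and-invert Arnoldi method

### 3.1 An error bound in terms of Ritz values

We may assume that $n\ge2$ and that (1) has not terminated. Let $\vartheta_1<\dots<\vartheta_n$ be the eigenvalues of $A_n$. The numbers $1/(\vartheta_j-\sigma)$ are the zeros of an orthogonal polynomial for the spectral measure of $(A-\sigma I)^{-1}$ and $\boldsymbol b$. Hence $\vartheta_1\ge\lambda_1$, and an eigenvalue of $A$ lies strictly between any two of the $\vartheta_j$ [17, Chapter III]. In particular, $\vartheta_j\ge\lambda_j$.

As is customary (see, e.g., [8]), we integrate the resolvent error
$$\boldsymbol d(z)=(A-z)^{-1}\boldsymbol b-V_n(A_n-z)^{-1}\boldsymbol e_1$$
along a contour. Green function estimates that account for outlying eigenvalues are familiar for conjugate gradients [4, 5]. The following version has a short direct proof.

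**Lemma 3.1.** *For $\beta>0$ and $z\notin(0,\infty)$,*
$$\|\boldsymbol d(z)\|\le\frac{12n^2|z-\sigma|}{\lambda_1(\Re\sqrt{\beta-z})^2}\Big(1+\frac{|z-\sigma|}{\operatorname{dist}(z,[\lambda_1,\infty))}\Big)\exp\Big(-(n-2)g_\beta(z,\sigma)+\sum_{j=1}^ng_\beta(z,\vartheta_j)\Big).$$

*Proof.* Put $\eta=z-\sigma$, $B=(A-\sigma I)^{-1}$ and $\chi(z)=\boldsymbol e_n^T(A_n-z)^{-1}\boldsymbol e_1$. By (1),
$$(I-\eta B)^{-1}\boldsymbol b-V_n(I-\eta J_n)^{-1}\boldsymbol e_1=\eta h\,(I-\eta B)^{-1}\boldsymbol v_{n+1}\,\boldsymbol e_n^T(I-\eta J_n)^{-1}\boldsymbol e_1.$$
We have $(I-\eta B)^{-1}=I+\eta(A-z)^{-1}$, and likewise for $J_n$. Therefore
$$\boldsymbol d(z)=h\eta\,\chi(z)\big(I+\eta(A-z)^{-1}\big)\boldsymbol v_{n+1},\qquad |h|\le1/\lambda_1.$$
As $J_n$ is tridiagonal, Cramer's rule shows that $\chi(z)$ is a constant multiple of $(z-\sigma)^{n-2}/\prod_j(z-\vartheta_j)$.

Let $s=\sqrt{\beta-z}$, and let $d\omega(y)=\Re s\,dy/(\pi|iy-s|^2)$ be the Poisson measure on $\mathbb R$. For every real $c$, Poisson's formula gives
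$$\log|z-c|=\int\log|\beta+y^2-c|\,d\omega(y)-g_\beta(z,c).$$
Applying this to each factor of $\chi$, we obtain
$$\log|\chi(z)|=\int\log|\chi(\beta+y^2)|\,d\omega(y)-(n-2)g_\beta(z,\sigma)+\sum_jg_\beta(z,\vartheta_j).$$

Let $\rho(y)$ be the distance from $y$ to the at most $2n$ points $\pm\sqrt{(\vartheta_j-\beta)_+}$. Then
$$|\chi(\beta+y^2)|\le\frac1{\min_j|\beta+y^2-\vartheta_j|}\le\rho(y)^{-2}.$$
The density of $\omega$ is at most $1/(\pi\Re s)$. So $\omega\{\rho<r\}\le r/r_0$ with $r_0=\pi\Re s/(4n)$, and consequently $\int\log(r_0/\rho)\,d\omega\le1$. The integral of $\log|\chi|$ is thus at most $\log(e/r_0)^2\le\log(12n^2/(\Re s)^2)$. ∎

### 3.2 Time-uniform and mesh-independent convergence

Let $\overline W_n$ be the supremum of $W_n$ over all matrices and operators $A$ whose distinct eigenvalues satisfy $\lambda_j\ge\mu_j$, where $\mu_j\sim j$ is a fixed sequence as in (A1). Let $D$ be the open disc $|z-\alpha|<\alpha$.

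We call a piecewise smooth path *admissible* if it starts on $(-\infty,0]$, otherwise lies in the open upper half-plane, has an initial piece avoiding $D$, and ends in a horizontal ray to $+\infty$.

**Lemma 3.2.** *Suppose that $F_t\le r$ on an admissible path $C$ for all $t\in T$. Under (A1), $\limsup W_n^{1/n}\le e^r$. If all of $C$ avoids $D$, then also $\limsup\overline W_n^{1/n}\le e^r$.*

*Proof.* Cauchy's formula on $nC$ and its mirror image gives
$$\|\exp(-tA)\boldsymbol b-\boldsymbol f_{t,n}\|\le\frac n\pi\int_Ce^{-nt\Re z}\|\boldsymbol d(nz)\|\,|dz|.$$
We apply Lemma 3.1 with $\beta=n\alpha$. For $z\notin D$ and $0\le y\le\alpha$ we have $|z-y|\ge y$. Hence $nC$ stays a fixed distance from $[\mu_1,\infty)$, and the factors before the exponential are bounded by a polynomial in $n$ and $|z|$. We claim that, uniformly in $\boldsymbol b$ and $z\in C$,
$$\frac1n\sum_jg_\alpha(z,\vartheta_j/n)\le\int_0^\alpha g_\alpha(z,y)\,dy+o(1). \tag{10}$$

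First let $z\notin D$. Then $|\sqrt{\alpha-z}|\ge\sqrt\alpha$. This implies that $g_\alpha(z,y)$ is nonincreasing in $y\ge0$, and at most $\log(4\alpha/y)$ for $y\le\alpha$. Given $\varepsilon>0$, there is an $m$ with $\mu_{j+m}\ge j/(1+\varepsilon)$ for all $j\ge1$. Since $\vartheta_j\ge\mu_j$, we get for large $n$
$$\sum_jg_\alpha(z,\vartheta_j/n)\le m\log\frac{4\alpha n}{\mu_1}+(1+\varepsilon)n\int_0^\alpha g_\alpha(z,y)\,dy.$$
This proves (10) outside $D$, using only $\lambda_j\ge\mu_j$.

The set $C\cap D$ lies in a compact subset of the upper half-plane, so for such $z$ the functions $g_\alpha(z,\cdot)$ are equicontinuous. By interlacing and (A1), each fixed interval $I$ contains at most $n|I|+o(n)$ of the points $\vartheta_j/n$. Upper Riemann sums now give (10).

Next, $\exp(-g_\alpha(z,\sigma_n/n))\to\exp(-g_\alpha(z,-q))$ uniformly in $z$. Also $-t\Re z$ is bounded above on $T\times C$, because for unbounded $T$ the hypothesis forces $\Re z\ge0$ on $C$. So the integrand is at most $e^{n(r+o(1))}$ on bounded parts of $C$, uniformly in $t$. On the final ray its exponential part is at most $e^{-nt_{\min}\Re z+O(n)}$, which makes a sufficiently distant tail negligible. ∎

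*Proof of Theorem 2.1(a).* Consider the path $C_{t_{\max}}$ and any $t\in T$. Where $\Re z\le0$, we have $F_t\le\log H(q,t_{\max})$, by (6) and the remark following it. Where $\Re z>0$, the path coincides with $C_{t_{\min}}$, so $F_t\le F_{t_{\min}}\le\log H(q,t_{\min})$.

Two modifications make the path admissible and preserve the bound $F_t\le\log G(q)$. We leave $\Gamma$ at a large abscissa along a horizontal ray, using $U\ge0$. If $q=0$, we also replace a short initial piece of $\Gamma$ by a segment of the imaginary axis followed by a horizontal segment, using $U(z)\to\infty$ as $z\to0$. Lemma 3.2 now gives the bound on $W_n$.

To prove $E_n\le W_n$, fix $t$ and any $n+1$ distinct eigenvalues $z_i$, with unit eigenvectors $\boldsymbol u_i$. (If there are fewer, $E_n=0$.) Choose $c_i$ with $\sum|c_i|=1$ such that $\sum c_ir(z_i)=0$ for all $r\in\mathcal R_n(\sigma)$. The best uniform error on these points is $|\sum c_ie^{-tz_i}|$.

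The Arnoldi approximant has the form $r(A)\boldsymbol b$ with $r\in\mathcal R_n(\sigma)$. By the Cauchy–Schwarz inequality, its error for $\boldsymbol b=\sum|c_i|^{1/2}\boldsymbol u_i$ is at least $|\sum c_ie^{-tz_i}|$. So accuracy $W_n$ is achievable on any $n+1$ eigenvalues. Helly's theorem in the $n$-dimensional space $\mathcal R_n(\sigma)$ extends this to all eigenvalues at once. ∎

A conforming discretization moves eigenvalues upward and need not respect their local density. The next theorem shows that this does no harm in the range that contains the optimal pole.

**Theorem 3.3.** *Let $t_{\min}\le t^*$, and let $\sigma_n\le0$ satisfy $\sigma_n/n\to-q$ with $0\le q\le q^*(t_{\min})$. Then*
$$\limsup_{n\to\infty}\overline W_n^{1/n}\le G(q).$$
*In particular, this holds for $q=\widehat q$.*

*Proof.* We construct a path that avoids $D$. By (8), the derivative of $F_t$ along $K$ is
$$\frac{dF_t}{d\theta}=\frac1k\Big[(\ell-t)\sin2\theta+\Big(\frac k{\sin\theta}-\psi\Big)\cos2\theta\Big].$$
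The hypothesis on $q$ means that $t_{\min}\le\ell(\theta_K)$. The function $\ell$ is decreasing, and $\theta_K<\pi/4$ by (9). Hence both terms are positive for $t=t_{\min}$ and $0<\theta<\theta_K$.

Let $C'$ follow $K$ from $-q$ to $z_K$, and then follow $\Gamma$ to the right. By the above and (6), $F_{t_{\min}}\le\log H(q,t_{\min})$ on $C'$. The path $C'$ never enters the interior of $K$, so it avoids $D$. If $q=0$, it lies in the closed right half-plane and is the required path.

If $q>0$, then by (9) the path $C'$ crosses the imaginary axis on $K$, at a point $iy_1$ with $y_1>Y(0)$. We follow $C_{t_{\max}}$ to $iY(0)$, ascend to $iy_1$, and continue along $C'$. On the ascending segment $F_t=-U$ increases, by Lemma 2.3(a). So it is at most $F_{t_{\min}}(iy_1)\le\log H(q,t_{\min})$ there. The other two pieces are bounded as in the preceding proof. In both cases we finish with a horizontal ray and apply Lemma 3.2. ∎

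## 4 Sharpness and applications

### 4.1 Verifying optimality

*Proof of Theorem 2.1(b).* Fix a finite $t$ and write $q_n=-\sigma_n/n$. We will find $n+2$ eigenvalues, with indices $O(n^3)$, on which every $r\in\mathcal R_n(\sigma_n)$ has maximum error at least $H(q,t)^ne^{-o(n)}$. This bounds $E_n$ from below, and also the Arnoldi error for the stated vectors $\boldsymbol b$. Taking $t=t_{\min}$ and $t=t_{\max}$, or letting $t\to\infty$, then completes the proof in view of part (a).

*Step 1: the nodes.* For $i=1,\dots,n+2$, define $\xi_i$ by $\nu([0,\xi_i])=i/(n+3)$. Since $\nu'\le1$, the integers $j_i=\lfloor(n+3)\xi_i\rfloor$ are positive and distinct. The decay of $\nu'$ gives $j_i=O(n^3)$. Put
$$x_i=\lambda_{j_i}/n,\qquad \Pi(z)=\prod_i(z-x_i).$$
By (A2), $x_i=\xi_i+O(n^{-\delta}(1+\xi_i))$. As $(1+x)\nu'(x)$ is bounded, it follows that
$$\sup_x\big|\#\{i:x_i\le x\}-n\nu([0,x])\big|=O(n^{1-\delta}). \tag{11}$$
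Also by (A2), there is an $m\ge2$ such that, for large $n$, the nodes lie in $[n^{-m},n^m]$ and are at least $n^{-m}$ apart.

For $|z|\le n^m$, the function $x\mapsto\log\max\{|z-x|,n^{-m}\}$ has size and total variation $O(\log n)$ on $[0,n^m]$. We integrate it by parts against the discrepancy in (11). The truncation and the tail of $\nu$ contribute $O(\log n)$. With $L(z)=\int\log|z-x|\,d\nu(x)$, the result is
$$\log|\Pi'(x_i)|=nL(x_i)+o(n),\qquad \log|\Pi(z)|=nL(z)+o(n). \tag{12}$$
The first estimate is uniform in $i$, and the second on compact subsets of $\mathbb C\setminus[0,\infty)$.

*Step 2: two annihilating functionals.* For $l=0,1$ let
$$\mathcal L_lf=\sum_ic_{i,l}f(nx_i),\qquad c_{i,l}=\frac{(x_i+q_n)^{n-1+l}}{\Pi'(x_i)}.$$
These are divided differences of order $n+1$, so both vanish on $\mathcal R_n(\sigma_n)$.

By (5) and $U\ge0$, we have $L(x)\ge\log(x+q)$ on $[0,\infty)$. Hence $\log(x+q_n)\le L(x)+o(1)$ uniformly for $x\ge0$. If $q=0$, this also uses that $L$ is bounded near $0$. With (12) we obtain $\sum_i|c_{i,l}|\le e^{o(n)}$. It remains to show that
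$$\max_{l=0,1}|\mathcal L_l\,e^{-t\,\cdot}|\ge H(q,t)^ne^{-o(n)}. \tag{13}$$

*Step 3: the saddle point.* Suppose first that $t\ne t_c$. By the residue theorem, $|\mathcal L_le^{-t\,\cdot}|=|\Im I_l|/\pi$, where
$$I_l=\int_{C_t}e^{-ntz}\,\frac{(z+q_n)^{n-1+l}}{\Pi(z)}\,dz.$$
As before, we end $C_t$ in a distant horizontal ray. If $q=0$, we now begin it with an arc of a small circle about the origin, starting on the negative axis. The modified path satisfies (6) and has positive distance from $[0,\infty)$.

By (5) and (12), the integrand has modulus $e^{nF_t(z)+o(n)}$ on bounded parts of the path. The far tail is negligible, because $|\Pi(z)|\ge|\Im z|^{n+2}$. So the part outside any neighbourhood of $z_t$ is exponentially smaller than $H(q,t)^n$.

Near $z_t$, write the integrand as $(z+q_n)^le^{n\phi_n(z)}$ with $\phi_n$ analytic. Then $\Re\phi_n\to F_t$ uniformly, and so $\phi_n'\to\Psi-t$ locally uniformly. Since $\Psi'(z_t)\ne0$, the function $\phi_n$ has a simple critical point tending to $z_t$. The saddle point method therefore applies uniformly in $n$.

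If $t>t_c$, the path and its mirror image cross a single real saddle point vertically, and $|\mathcal L_0e^{-t\,\cdot}|=H(q,t)^ne^{o(n)}$. If $t<t_c$, we obtain
$$|I_0|=H(q,t)^ne^{o(n)},\qquad I_1/I_0\to z_t+q\notin\mathbb R.$$
Hence $\max_l|\Im I_l|$ is at least a fixed multiple of $|I_0|$. This proves (13).

Finally, let $t=t_c(q)$. We use $\mathcal R_n(\sigma_n)\subset\mathcal R_{n'}(\sigma_n)$ with $n'=\lceil(1+\varepsilon)n\rceil$. The pole parameter for $n'$ is $q/(1+\varepsilon)$, whose critical time differs from $t$. The case already proved gives the lower rate $H(q/(1+\varepsilon),t)^{1+\varepsilon}$, and we let $\varepsilon\to0$. ∎

### 4.2 An application to the heat equation

Let $A=-\Delta$ with Dirichlet conditions on a bounded domain $\Omega\subset\mathbb R^2$. By Weyl's law [18], its eigenvalues $\mu_j$, counted with multiplicity, satisfy (A1) with $\kappa=|\Omega|/(4\pi)$. For $\sigma_n/n\to-q$, the rate in the original units is
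$$G_\Omega(q)=\max\{H(\kappa q,t_{\min}/\kappa),\,H(\kappa q,t_{\max}/\kappa)\}<1.$$
Its minimizer is $q=0$ exactly when $t_{\min}\ge\frac{|\Omega|}{4\pi}\operatorname{arcosh}\frac\pi2$.

**Corollary 4.1.** *Let $\sigma_n\le0$, $\sigma_n/n\to-q$, and $0<t_{\min}\le t_{\max}\le\infty$.*

*(a) For every such $\Omega$, $\limsup W_n^{1/n}\le G_\Omega(q)$.*

*(b) If $t_{\min}\le\kappa t^*$ and $q$ minimizes $G_\Omega$, this bound holds for the supremum of $W_n$ over all conforming Galerkin discretizations, with errors measured in $L^2(\Omega)$. If $t_{\min}>\kappa t^*$ and $q=0$, that supremum has rate at most $e^{-t^*}\approx0.359$.*

*(c) If $\Omega$ is a rectangle whose squared aspect ratio is an irrational algebraic number, then $\lim W_n^{1/n}=\lim E_n^{1/n}=G_\Omega(q)$.*

*(d) If $\Omega$ is a square and $q=0$, for instance with a fixed pole, then $W_n^{1/n}\to0$.*

*Proof.* Part (a) is Theorem 2.1(a). By the min-max principle, Galerkin eigenvalues satisfy $\lambda_j\ge\mu_j$. So (b) follows from Theorem 3.3, applied to $[\kappa t^*,\infty)$ in the second case.

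In (c) the eigenvalues are simple, and lattice point counting gives $\lambda_j=j/\kappa+O(j^{1/2})$. Liouville's inequality gives polynomial separation, so (A2) holds.

In (d) the distinct eigenvalues are a fixed multiple of integers that are sums of two squares. These integers have density zero [13]. After adjoining the points $j/\kappa$, assumption (A1) holds for every $\kappa>0$. Let $\kappa\to0$ and use Theorem 2.4(b). ∎

The experiment in [10] is posed on a square. Part (d) shows that for the underlying differential operator, spectral adaptivity is strong enough to make a fixed pole converge faster than geometrically, for every initial vector and uniformly for $t\ge t_{\min}$.

## 5 Conclusions

For eigenvalues of linear growth, spectral adaptivity changes the rate of concentrated real-pole approximation, and one factorization gives geometric convergence on an infinite time interval. We have found this rate, proved it exact under (A2), and optimized it over poles $-qn+o(n)$. For planar heat equations with $t_{\min}\le\kappa t^*$, the optimal bound survives arbitrary conforming mesh refinement.

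Our results are asymptotic and assume exact arithmetic. We have not determined the exact worst case over all meshes for $t_{\min}>\kappa t^*$. It also remains open whether, at a single time, distinct real poles can improve the rate on these spectra, which Borwein's theorem excludes on the half-line.
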